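# Hypothesis Spaces for Behaviourally Correct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper continues the investigation by Jain, Stephan and Ye of how learning from positive data depends on the hypothesis space. Its main result is a characterization of behaviourally correct learnability which mentions neither learners nor texts and holds for arbitrary classes of r.e. sets. A class of infinite languages is learnable iff it is contained in an r.e. family $H_0,H_1,\ldots$ for which one can compute finite samples $S_i$ such that $H_i=H_j$ exactly when $S_i\subseteq H_j$ and $S_j\subseteq H_i$. Finite languages contribute one further condition, of tell-tale type. As a consequence, every behaviourally correctly learnable class has a prudent learner for which the equivalence of hypotheses is recursively enumerable. For an r.e. class, only finite sets need to be added to obtain such a hypothesis space. In contrast, some learnable class cannot be learnt in any numbering of all r.e. sets whose equivalence problem is limit-recursive. Finally, the r.e. classes learnable in every class-preserving hypothesis space supplied as an oracle are determined. For vacillatory learning these are the explanatorily learnable classes, and behaviourally correct learning goes further only on isolated languages.

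## 1 Introduction

A person who has mastered a language may go on revising its grammar without changing the set of sentences which the grammar produces. Likewise, a scientific theory may be reformulated many times after its predictions have become stable. In Gold's model of inductive inference [15], success requires convergence to a single grammar. Behaviourally correct learning [6, 9] allows for such revisions and asks only that almost all conjectures describe the target. This makes learners more powerful. It also makes them harder to understand, since the equivalence of two grammars cannot in general be decided even in the limit.

A basic question about any learning criterion is which property of a class makes it learnable. For Gold's criterion, Angluin [2] gave the answer for uniformly recursive classes in terms of finite tell-tale sets, and de Jongh and Kanazawa [11] extended it to uniformly r.e. classes. Baliga, Case and Jain [4] showed that a uniformly recursive class is behaviourally correctly learnable iff it has tell-tale sets, effective or not. Characterizations by numberings were given by Wiehagen [26] for functions and, in part, by Jain and Sharma [17] for explanatory language learning. To our knowledge, no structural characterization has been available for behaviourally correct learning of arbitrary classes of languages, or even of uniformly r.e. classes.

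A related question is what a learner needs from its hypothesis space. Jain, Stephan and Ye [19] showed that an explanatorily learnable r.e. class can be learnt in each of its numberings, and that this fails for vacillatory and behaviourally correct learning. They also proved that every behaviourally correct learner can be made prudent. Jain and Stephan [18] showed that every explanatorily learnable class can be learnt in some one-one numbering of all r.e. sets, which again fails for behaviourally correct learning.

The present work addresses both questions. Behaviourally correct learnability is characterized by the existence of a hypothesis space of a simple form, and the construction of that space shows that semantic convergence can always be reduced to convergence modulo an r.e. equivalence relation. The formal setting is as follows.

**Remark 1.** Recursion-theoretic notation follows Soare [25]. The sets $W_0,W_1,\ldots$ form an acceptable numbering of the r.e. sets, also called languages; $K$ is the halting problem and $\langle\cdot,\cdot\rangle$ is a recursive pairing function. A family $\{L_0,L_1,\ldots\}$ is an *r.e. class*, or *r.e. family*, if $\{\langle i,x\rangle:x\in L_i\}$ is r.e. The letters $D,E,F$ always denote finite sets, given by canonical indices. For any set $X$, let
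$$[D,X]=\{E: E \text{ is finite and } D\subseteq E\subseteq X\}.$$
Write $D\sqsubseteq X$ if $D$ is an *initial segment* of $X$, that is, $D\subseteq X$ and every element of $X-D$ exceeds every element of $D$.

Let $\mathrm{Seq}(X)$ be the set of finite strings over $X\cup\{\#\}$. The content of a finite or infinite sequence is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$ with content $L$, and $T[n]$ is its prefix of length $n$.

**Definition 2.** A *learner* is a recursive map $M$ from $\mathrm{Seq}(\mathbb N)$ to $\mathbb N\cup\{?\}$. Its outputs are interpreted in an r.e. family $\{H_0,H_1,\ldots\}$, the *hypothesis space*: on $\sigma$ it conjectures $H_{M(\sigma)}$.

$M$ learns $L$ *behaviourally correctly* [6, 9] if, on every text $T$ for $L$, it conjectures $L$ on almost all $T[n]$. It learns $L$ *vacillatorily* [8] if it moreover outputs only finitely many indices on each such text, and *explanatorily* [15] if its outputs moreover converge on each such text. It learns a class if it learns every member. It is *prudent* if it learns every set in its hypothesis space. The hypothesis space is *class-preserving* if it consists of exactly the sets in the class to be learnt.

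Unless another criterion is named, learning means behaviourally correct learning, and any hypothesis space is allowed.

**Remark 3.** If $M$ learns $L$, then there is a *semantic locking sequence*: a $\sigma\in\mathrm{Seq}(L)$ such that $M$ conjectures $L$ on $\sigma\tau$ for all $\tau\in\mathrm{Seq}(L)$. If $M$ learns $L$ explanatorily, one can also require $M(\sigma\tau)=M(\sigma)$. This argument of Blum and Blum [7] does not need $M$ to be recursive.

The following is a version of the normal form of Kurtz and Royer [24]; see also [22]. From $M$ and its hypothesis space one can effectively obtain uniformly r.e. sets $V(E,m)\supseteq E$ such that every language learnt by $M$ has a lock. Here a *lock* for $L$ is a pair $(D,n)$ with $D\subseteq L$ and
$$V(E,m)=L\quad\text{for all }E\in[D,L]\text{ and all }m\ge n.$$

For completeness, here is the known argument. Let $A(\sigma)$ be the set conjectured on $\sigma$, or $\emptyset$ if $M(\sigma)=?$. Let $\sigma_0,\sigma_1,\ldots$ list all strings. Let $V(E,m)$ be the union of $E$ and, for all $k$ with $\sigma_k\in\mathrm{Seq}(E)$, of the terms
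$$\bigcap_{\tau\in\mathrm{Seq}(E),\ |\tau|\le m}A(\sigma_k\tau)\ \ \cap\bigcap_{j<k,\ \sigma_j\in\mathrm{Seq}(E)}\ \ \bigcup_{\tau\in\mathrm{Seq}(E)}A(\sigma_j\tau).$$
Suppose $M$ learns $L$, and let $\sigma_l$ be the first semantic locking sequence. For each $j<l$ with $\sigma_j\in\mathrm{Seq}(L)$, choose $\tau_j\in\mathrm{Seq}(L)$ with $A(\sigma_j\tau_j)=L$. Let $D$ collect the contents of $\sigma_l$ and of these $\tau_j$, and let $n$ bound their lengths. If $E\in[D,L]$ and $m\ge n$, then the term for $l$ equals $L$. A term with $k<l$ is contained in $A(\sigma_k\tau_k)=L$, and a term with $k>l$ is contained in $\bigcup_{\tau\in\mathrm{Seq}(E)} A(\sigma_l\tau)=L$. So $(D,n)$ is a lock.

If $(D,n)$ and $(D',n')$ are locks for $L$ and $L'$, respectively, then
$$D\subseteq L'\ \text{ and }\ D'\subseteq L\quad\Longrightarrow\quad L=V(D\cup D',n+n')=L'.\tag{1}$$

**Definition 4.** An r.e. family $\{H_0,H_1,\ldots\}$ is *positive* if $\{\langle i,j\rangle:H_i=H_j\}$ is r.e.

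It is *non-clashing* if there is a recursive sequence of finite sets $S_0,S_1,\ldots$, called *samples* and given by canonical indices, such that for all $i,j$,
$$H_i=H_j\quad\Longleftrightarrow\quad S_i\subseteq H_j\ \text{ and }\ S_j\subseteq H_i.$$
In particular, $S_i\subseteq H_i$.

An r.e. family of sets $C(D)$, indexed by all finite sets $D$, is *cumulative* if, for all $D$, one has $D\subseteq C(D)$ and $C(E)=C(D)$ for every $E\in[D,C(D)]$.

**Remark 5.** These properties have been studied before. The mutual containment condition is familiar from characteristic sets [12] and from learning from good examples [14, 16], and the passage from samples to a learner in Proposition 7 is the usual one. The name comes from Kirkpatrick, Simon and Zilles [21]. In learning from good examples, the samples have to work for the target languages. Definition 4 constrains all indices, so that it is a property of the numbering alone.

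Cumulativity is a standard condition in nonmonotonic logic [23]. It is close to the normal form which Doskoč and Kötzing [13] obtain for learners that are already semantically conservative. What is new below is the construction of such families from arbitrary learners.

Following [19], a class is *prescribed* learnable if it is learnable in every class-preserving hypothesis space. The next definition relativizes this notion and its uniform version. Here $I$ is any of the three learning criteria.

**Definition 6.** A *presentation* of a class $\mathcal L$ is a function $P:\mathbb N^2\to\mathbb N\cup\{\#\}$ such that the sets $P_n=\mathrm{content}(P(n,0)P(n,1)\ldots)$ are exactly the members of $\mathcal L$. The class is *relatively prescribed $I$ learnable* if, for every presentation $P$, some $P$-recursive $I$ learner learns it with respect to $\{P_0,P_1,\ldots\}$. It is *relatively uniformly $I$ learnable* if one oracle machine does this for all $P$.

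**Proposition 7.** *Every cumulative family is non-clashing, with $D$ as the sample of $C(D)$. Every non-clashing family is positive. For every non-clashing family there are uniformly r.e. sets $B(E)$ such that $B(E)=H_i$ whenever $E\in[S_i,H_i]$.*

**Proof.** If $D\subseteq C(E)$ and $E\subseteq C(D)$, then $C(D)=C(D\cup E)=C(E)$; the converse is immediate. Mutual containment of samples is an r.e. condition. Finally, let $B(E)$ enumerate $H_j$ for the first $j$ found with $S_j\subseteq E\subseteq H_j$, and nothing if there is none. If $E\in[S_i,H_i]$, then such a $j$ is found and satisfies $S_i\subseteq H_j$ and $S_j\subseteq H_i$. □

Theorem 8 contains the main construction. It places the infinite languages learnt by any learner into a cumulative family. This characterizes learnability for classes of infinite languages in Corollary 9 and for all classes in Theorem 11. Theorem 12 strengthens the prudence theorem of [19]: the hypothesis space can be made positive and, for r.e. classes, class-preserving up to added finite sets. Theorem 13 shows that equivalence cannot even be kept limit-recursive if the hypothesis space has to contain all r.e. sets. Theorem 14 characterizes relatively prescribed and relatively uniform learning.

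## 2 Classes of Infinite Languages

The construction maintains a partition of the finite sets into intervals, and intervals are merged as conjectures grow. Each interval is allowed to grow only above the largest element of its least member. This keeps the merges from damaging a correct conjecture. The device of keeping a conjecture finite unless it is locking is taken from the proof of [19, Theorem 17].

**Theorem 8.** *Let $M$ be a learner, let $V$ be as in Remark 3 and let $\{L_0,L_1,\ldots\}$ be an r.e. class. Let $\mathcal I$ consist of those $L_i$ which are infinite and have a lock. Then one can effectively construct a cumulative family whose infinite members are exactly the sets in $\mathcal I$.*

**Proof.** Write $V(E)$ for $V(E,|E|)$. Call $D$ *good* if

- $V(D)$ is infinite and $D\sqsubseteq V(D)$;
- $V(D)=L_i$ for some $i\le|D|$;
- $(D,|D|)$ is a lock for $V(D)$.

If $D$ is good, then $V(D)\in\mathcal I$ and $V(E)=V(D)$ for all $E\in[D,V(D)]$. If $L\in\mathcal I$, then every sufficiently long finite initial segment $D$ of $L$ is good and satisfies $V(D)=L$.

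Each of the three conditions is $\Pi^0_2$. For the second, this is because the quantifier over $i$ is bounded. The third is a universally quantified implication with a $\Sigma^0_1$ premise and a $\Pi^0_2$ conclusion. So there is a recursive predicate $R$ such that $D$ is good iff $\forall u\,\exists v\,R(D,u,v)$.

Call $(D,y)$ a *request* if $y\in V(D)$, $y$ exceeds all elements of $D$, and $\forall u\le y\,\exists v\,R(D,u,v)$. A good $D$ has a request for every $y\in V(D)-D$. Any other $D$ has only finitely many requests. Enumerate the requests without repetition, at most one at each stage.

*Construction.* At stage $s$ there is a partition $\mathcal P_s$ of the collection of all finite sets into *blocks* $[D,X]$, where $X$ is finite and $D\sqsubseteq X$. Call $D$ the *root* and $X$ the *top* of the block. All but finitely many blocks are singletons, and the others are kept in a finite list. In $\mathcal P_0$ all blocks are singletons.

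Any such partition has the following property.

$(*)$ If $D$ is a root, $D\sqsubseteq Y$, and a block $[D',X']$ meets $[D,Y]$, then $D\sqsubseteq D'\subseteq Y$.

Indeed, let $E$ lie in both intervals. Then $D'\subseteq E\subseteq Y$. Both $D$ and $D'$ are initial segments of $E$, so one is an initial segment of the other. If $D'\sqsubseteq D$, then $D'\subseteq D\subseteq E\subseteq X'$, so $D$ belongs to the block $[D',X']$. Since $D$ is the root of its block, $D=D'$. This proves $(*)$.

Suppose that a request $(D,y)$ appears at stage $s$ and that $D$ is the root of a block $[D,X]$ of $\mathcal P_s$. Then do the following.

- Set $Y=X\cup\{y\}$.
- As long as some block $[D',X']$ of $\mathcal P_s$ meets $[D,Y]$ and has $X'\not\subseteq Y$, replace $Y$ by $Y\cup X'$.
- Obtain $\mathcal P_{s+1}$ by replacing all blocks which meet $[D,Y]$ by the single block $[D,Y]$.

At all other stages let $\mathcal P_{s+1}=\mathcal P_s$.

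Initially $D\sqsubseteq Y$, and the loop preserves this because $(*)$ gives $D\sqsubseteq D'\sqsubseteq X'$. The loop uses no singleton block and uses each other block at most once, so it terminates. When it does, every block meeting $[D,Y]$ is contained in $[D,Y]$, again by $(*)$. Hence $\mathcal P_{s+1}$ is a partition of the required form, and each block of $\mathcal P_s$ is contained in a block of $\mathcal P_{s+1}$.

Let $C_s(E)$ be the top of the block of $\mathcal P_s$ containing $E$, and let $C(E)=\bigcup_sC_s(E)$. The sets $C_s(E)$ increase with $s$ and contain $E$. If $E\in[D,C(D)]$, then $D\subseteq E\subseteq C_s(D)$ for some $s$. So $D$ and $E$ lie in the same block from stage $s$ on, and $C(E)=C(D)$. Thus $C$ is cumulative.

*Verification.* The root of the block containing $E$ is an initial segment of $E$ and can only shrink. It therefore settles on a set $r(E)$, and $C(E)=C(r(E))$. A set which ceases to be a root never becomes one again, so $r(E)$ is a root at all stages. Call such roots *permanent*. The block of a permanent root $D$ changes only through requests of the form $(D,y)$. Consequently,
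$$\text{if $D$ is permanent and not good, then $C(D)$ is finite.}\tag{2}$$

Now let $D$ be good and let $L=V(D)$. We show by induction on the stages that every block with root in $[D,L]$ has its top contained in $L$. This is clear for $\mathcal P_0$. Suppose a block with root $D'\in[D,L]$ is enlarged through a request $(D',y)$. Then $y\in V(D')=L$, so $Y\subseteq L$ at the start of the loop. Assume $Y\subseteq L$ before some step of the loop. By $(*)$, the block used in that step has its root in $[D',Y]\subseteq[D,L]$, so its top is contained in $L$ by the induction hypothesis. Hence $Y\subseteq L$ throughout, which completes the induction.

If this good $D$ is permanent, then $C(D)\subseteq L$. All its requests are acted upon, so also $L\subseteq C(D)$. Thus
$$\text{if $D$ is permanent and good, then $C(D)=V(D)$.}\tag{3}$$
By (2) and (3), every infinite $C(E)$ belongs to $\mathcal I$.

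Conversely, let $L\in\mathcal I$, and let $E_0,E_1,\ldots$ be its finite initial segments. Each $r(E_k)$ is a permanent root and an initial segment of $L$. There are two cases.

Case (a): There are infinitely many different sets $r(E_k)$. Then one of them, say $D$, is good with $V(D)=L$. By (3), $C(D)=L$.

Case (b): Some $D$ equals $r(E_k)$ for infinitely many $k$. Then $D\subseteq L\subseteq C(D)$. By (2), $D$ is good, and by (3), $(D,|D|)$ is a lock for $C(D)$. The finite set in a lock for $L$ is contained in $L$ and hence in $C(D)$. So (1) gives $C(D)=L$. □

**Corollary 9.** *For any class $\mathcal L$ of infinite languages, the following are equivalent:*

(a) *$\mathcal L$ is behaviourally correctly learnable;*

(b) *$\mathcal L$ is contained in a cumulative family;*

(c) *$\mathcal L$ is contained in a non-clashing family.*

**Proof.** For (a) ⇒ (b), apply Theorem 8 with $L_i=W_i$. Proposition 7 gives (b) ⇒ (c). It also gives (c) ⇒ (a), by conjecturing $B(\mathrm{content}(\sigma))$ on $\sigma$. □

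The learner which conjectures $C(\mathrm{content}(\sigma))$ is prudent and consistent, and it depends only on the set of data seen. It never abandons a conjectured set which still contains the data. Nor does it return to an abandoned set: if $D\subseteq E\subseteq F$ and $C(D)=C(F)$, then $E\in[D,C(D)]$ and so $C(E)=C(D)$.

In general, behaviourally correct learners may be forced to abandon a correct conjecture and return to it later [5]. Corollary 9 shows that this U-shaped behaviour is never necessary when all target languages are infinite. A related result for explanatory learning is the theorem of Kinber and Stephan [20] that set-driven learners can be made conservative.

## 3 Arbitrary Classes and Positive Hypothesis Spaces

Corollary 9 does not hold as it stands when finite languages are present.

**Example 10.** *Let $\mathcal L$ contain the column $\{\langle a,x\rangle:x\in\mathbb N\}$ for each $a\notin K$, and all nonempty finite subsets of this column for each $a\in K$. Then $\mathcal L$ is explanatorily learnable but is not contained in any non-clashing family.*

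**Proof.** On data from column $a$, a learner conjectures the whole column until $a$ appears in $K$, and afterwards the set of data seen.

Suppose $\mathcal L$ lies in a non-clashing family. Consider the r.e. condition on $a$ that there are $j$ and distinct $y,z\in H_j-S_j$ with $S_j\cup\{y,z\}$ contained in column $a$. It holds if $a\notin K$. If it held for some $a\in K$, then $S_j\cup\{y\}$ would be a set $H_i\ne H_j$ with $S_i\subseteq H_j$ and $S_j\subseteq H_i$, which is impossible. So the complement of $K$ would be r.e., a contradiction. □

One more condition suffices. The finite languages must lie in a $K$-r.e. collection against which the infinite languages have tell-tale sets.

**Theorem 11.** *An arbitrary class $\mathcal L$ of languages is behaviourally correctly learnable iff there are a non-clashing family $\{H_0,H_1,\ldots\}$ with samples $S_0,S_1,\ldots$ and a $K$-r.e. collection $\mathcal F$ of finite sets such that*

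- *every finite member of $\mathcal L$ is in $\mathcal F$;*
- *every infinite member of $\mathcal L$ equals some $H_i$ with $[S_i,H_i]\cap\mathcal F=\emptyset$.*

**Proof.** Suppose $M$ learns $\mathcal L$. Take the cumulative family $C$ from Theorem 8 with $L_i=W_i$, and let
$$\mathcal F=\{F:\exists n\,\forall m\ge n\ [V(F,m)\subseteq F]\}.\tag{4}$$
This collection is $\Sigma^0_2$, hence $K$-r.e., and it contains every finite set which has a lock. Let $L\in\mathcal L$ be infinite, with lock $(D,n)$. For $F\in[D,L]$ and $m\ge n$ one has $V(F,m)=L\not\subseteq F$. So $[D,L]\cap\mathcal F=\emptyset$. Choose $E$ with $C(E)=L$. Then $C(D\cup E)=L$, and its sample $D\cup E$ is as required.

Conversely, suppose the family and $\mathcal F$ are given. As $\mathcal F$ is $\Sigma^0_2$, there are uniformly recursive collections $\mathcal F_t$ such that
$$F\in\mathcal F\quad\Longleftrightarrow\quad F\in\mathcal F_t\text{ for almost all }t.\tag{5}$$
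Let $B$ be as in Proposition 7. On an input of content $E$ and length $n$, conjecture the set which contains $E$ and which also enumerates $B(E)$ once some $t\ge n$ with $E\notin\mathcal F_t$ is found.

On a text for $F\in\mathcal F$, almost all conjectures equal $F$. On a text for $H_i$ with $[S_i,H_i]\cap\mathcal F=\emptyset$, the content $E$ is eventually always in $[S_i,H_i]$. Then $E\notin\mathcal F$, so a suitable $t$ exists and the conjecture is $E\cup B(E)=H_i$. □

The next theorem shows that behaviourally correct learning is explanatory learning modulo an r.e. equivalence relation: one can arrange that the equivalence of two conjectures is always confirmed by a finite computation.

**Theorem 12.** *From any behaviourally correct learner for a class $\mathcal L$ one can effectively construct a positive family $\mathcal G\supseteq\mathcal L$ and a learner which learns all of $\mathcal G$ with respect to $\mathcal G$. If $\mathcal L$ is an r.e. class, then, given also a numbering of $\mathcal L$, one can ensure that all sets in $\mathcal G-\mathcal L$ are finite.*

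**Proof.** Take $C$ and its approximations $C_s$ from Theorem 8. Use $L_i=W_i$ for the first statement and the numbering of $\mathcal L$ for the second. Take $\mathcal F$ from (4) and $\mathcal F_t$ from (5). Call a pair $(E,n)$ *released* if
$$C_n(E)=E\quad\text{or}\quad E\notin\mathcal F_t\text{ for some }t\ge n.$$
This is an r.e. condition. Let $\mathcal G$ be the r.e. family given by
$$G_{E,n}=\begin{cases}C(E)&\text{if $(E,n)$ is released;}\\ E&\text{otherwise.}\end{cases}$$
Let $N(\sigma)$ be the code of the pair $(\mathrm{content}(\sigma),|\sigma|)$.

Every member of $\mathcal G$, and every member of $\mathcal L$, either has the form $C(D)$ or belongs to $\mathcal F$. The following three cases show that $N$ learns every such set $L$.

Case (a): $L=C(D)$ is infinite. Then $L$ has a lock $(D',n')$. Every $E\in[D\cup D',L]$ satisfies $C(E)=L$ and $E\notin\mathcal F$. So $(E,n)$ is released and $G_{E,n}=L$ for all $n$.

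Case (b): $L=C(D)$ is finite. Cumulativity gives $C(L)=L$, so $G_{L,n}=L$ for all $n$.

Case (c): $L\in\mathcal F$ and $C(L)\ne L$. Then, for all large $n$, the pair $(L,n)$ is not released and $G_{L,n}=L$.

Hence $N$ is prudent and $\mathcal L\subseteq\mathcal G$. The infinite members of $\mathcal G$ are those of $\mathcal I$, which gives the second statement.

It remains to show that $\mathcal G$ is positive. For $m\le n$, we claim that $G_{D,m}=G_{E,n}$ iff one of the following r.e. conditions holds:

- both pairs are released, $D\subseteq C(E)$ and $E\subseteq C(D)$;
- $D=E$, $C_m(E)\ne E$ and $E\in\mathcal F_t$ for all $t$ with $m\le t<n$.

The first condition implies equality by Proposition 7. Under the second, either both pairs are released or neither is, and equality follows.

Conversely, assume that the two sets are equal. If both pairs are released, the first condition holds. If neither is, the second holds. It cannot happen that exactly one is released: the value $F$ of an unreleased pair is finite and satisfies $C(F)\ne F$, whereas a finite value $F$ of a released pair satisfies $C(F)=F$. □

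Neither conclusion can be sharpened in the obvious way. By [19, Theorem 15], some learnable r.e. class is not learnable in any class-preserving hypothesis space, so the added finite sets are needed. Furthermore, equivalence cannot be made recursive unless the class is explanatorily learnable, since a learner could then suppress every change to an equivalent index.

## 4 Hypothesis Spaces Containing All R.E. Sets

Jain and Stephan [18] studied learning in *Ke-numberings*, the numberings of all r.e. sets whose equivalence problem is $K$-recursive. As far as we know, it has remained open whether every behaviourally correctly learnable class can be learnt in one of them. The answer is negative, even for a class which is itself a non-clashing family. So the hypothesis space in Theorem 12 must in general leave out some r.e. sets.

**Theorem 13.** *For $a\in\mathbb N$ and finite nonempty $D$, let $L_{a,D}=\{\langle a,x\rangle:x\in W_a\cup D\}$. The class $\mathcal L$ of these sets is behaviourally correctly learnable, but not with respect to any Ke-numbering.*

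**Proof.** The class is learnt by conjecturing $L_{a,D}$ on the data $\{\langle a,x\rangle:x\in D\}$.

Suppose that $M$ learns $\mathcal L$ with respect to a Ke-numbering $\{H_0,H_1,\ldots\}$. For finite $Z$, let $R_{a,Z}=\{\langle a,x\rangle:x\notin Z\}$. Let $Q(a,\sigma,Z)$ be the statement that there is no $\tau\in\mathrm{Seq}(R_{a,Z})$ such that $M$ conjectures $R_{a,Z}$ on $\sigma\tau$. Since $R_{a,Z}$ has an index in the numbering, this statement is equivalent to
$$\exists c\ \Big[H_c=R_{a,Z}\ \wedge\ \forall\tau\in\mathrm{Seq}(R_{a,Z})\ \big[M(\sigma\tau)=?\ \vee\ H_{M(\sigma\tau)}\ne H_c\big]\Big].$$
Inequality of hypotheses is $K$-recursive, so $Q$ is $\Sigma^0_3$. The index set of the cofinite sets is $\Sigma^0_3$-complete [25]. Hence there is a recursive $g$ such that $W_{g(a,\sigma,Z)}$ is cofinite iff $Q(a,\sigma,Z)$ holds.

Given $a$, enumerate a set $A$ in rounds. At the start of round $r$ there are a string $\sigma_r$ and a finite set $Z_r$. The content of $\sigma_r$ consists of the pairs $\langle a,x\rangle$ with $x$ enumerated into $A$ so far, and no such $x$ is in $Z_r$. Begin with $0\in A$, $\sigma_0=\langle a,0\rangle$ and $Z_0=\emptyset$.

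In round $r$, enumerate $W_{g(a,\sigma_r,Z_r)}-Z_r$ into $A$. At the same time, search for $\tau\in\mathrm{Seq}(R_{a,Z_r})$ and $x$ such that $x$ is not yet in $A$ and
$$\langle a,x\rangle\in H_{M(\sigma_r\tau)}-\mathrm{content}(\tau).$$
If they are found, stop this enumeration and end the round as follows.

- Put into $A$ all $z$ with $\langle a,z\rangle\in\mathrm{content}(\tau)$.
- Let $Z_{r+1}=Z_r\cup\{x\}$.
- Let $\sigma_{r+1}$ be a proper extension of $\sigma_r\tau$ with the required content.

No element of any $Z_r$ ever enters $A$. By the recursion theorem, fix $a$ such that $A=W_a$. There are three cases.

Case (a): Every round ends. Then the strings $\sigma_r$ form a text for $L_{a,\{0\}}$. Each round provides a further prefix of this text on which the conjecture of $M$ contains a pair $\langle a,x\rangle$ with $x\notin A$. So $M$ does not learn $L_{a,\{0\}}$.

Case (b): Round $r$ never ends and $Q(a,\sigma_r,Z_r)$ holds. Then $A$ is cofinite and disjoint from $Z_r$, so $R_{a,Z_r}\in\mathcal L$. The string $\sigma_r$ extends to a text for this set, and $Q$ says that $M$ fails on that text.

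Case (c): Round $r$ never ends and $Q(a,\sigma_r,Z_r)$ fails. Then $A$ is coinfinite, and $M$ conjectures $R_{a,Z_r}$ on $\sigma_r\tau$ for some $\tau\in\mathrm{Seq}(R_{a,Z_r})$. There is an $x\notin A\cup Z_r$ with $\langle a,x\rangle\notin\mathrm{content}(\tau)$. So the search succeeds and the round ends after all.

Each case gives a contradiction. □

## 5 Relatively Prescribed Learning

So far the hypothesis space has been chosen to suit the class. This section determines when every presentation of the class will do. Call $L\in\mathcal L$ *isolated* if some finite subset of $L$ is contained in no other member of $\mathcal L$.

The proof uses generic presentations, in the way Ash, Knight, Manasse and Slaman [3] and Chisholm [10] use generic copies of structures. Its cells are a form of the condition of de Jongh and Kanazawa [11]. Recursive presentations alone can behave differently. For example, Ambos-Spies, Badaev and Goncharov [1] constructed a class which is not explanatorily learnable although all its r.e. numberings are equivalent. No claim is made here about the unrelativized comparison of prescribed and uniform learning raised in [19].

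**Theorem 14.** *Let $\mathcal L=\{L_0,L_1,\ldots\}$ be an r.e. class.*

(a) *$\mathcal L$ is relatively prescribed vacillatorily learnable iff it is relatively uniformly explanatorily learnable iff it is explanatorily learnable.*

(b) *$\mathcal L$ is relatively prescribed behaviourally correctly learnable iff it is relatively uniformly behaviourally correctly learnable iff some recursive learner explanatorily learns all non-isolated members of $\mathcal L$ and never converges to a wrong index on a text for a member of $\mathcal L$.*

**Proof.** A *cell* is given by a finite set $D$ and an r.e. collection $U$ of finite sets. It consists of all sets which include $D$ and include no member of $U$. A *separating sequence* is an effectively given sequence of cells $(D_k,U_k)$, each containing at most one member of $\mathcal L$. It *covers* the members which lie in some cell.

Call all members of $\mathcal L$ *relevant* in part (a), and only the non-isolated ones in part (b). In each part, the three conditions will be shown equivalent to the existence of a separating sequence covering all relevant members. The second condition clearly implies the first, so three steps suffice.

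*Step 1: The third condition gives a separating sequence.* Let $M$ be the recursive learner. For each $\sigma$ with $M(\sigma)\ne?$, take the cell with
$$D=\mathrm{content}(\sigma),\qquad U=\{\mathrm{content}(\tau):M(\sigma\tau)\ne M(\sigma)\}.$$
For the other $\sigma$, take an empty cell. If $L\in\mathcal L$ lies in the cell for $\sigma$, then $M$ converges to $M(\sigma)$ on a text for $L$, so $M(\sigma)$ is an index of $L$. Thus the sequence is separating. It covers the relevant members by Remark 3.

*Step 2: A separating sequence gives the second and third conditions.* Let $P$ be a presentation and let $T$ be a text for $L\in\mathcal L$. Let $P_{n,s}$ be the content of $P(n,0)\ldots P(n,s-1)$. Call $h=\langle k,n\rangle\le s$ *plausible at time $s$* if

- each of $\mathrm{content}(T[s])$ and $P_{n,s}$ includes $D_k$ and includes no set enumerated into $U_k$ within $s$ steps;
- $\mathrm{content}(T[h])\subseteq P_{n,s}$.

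On $T[s]$, output the component $n$ of the least plausible number. If there is none, output an $n\le s$ for which $P_{n,s}$ includes the content of as long a prefix of $T[s]$ as possible.

If $L$ and $P_n$ both lie in cell $k$, then $P_n=L$ and $\langle k,n\rangle$ is plausible at almost all times. Otherwise it is plausible only finitely often. So the learner converges to a correct index whenever $L$ is covered.

If $L$ is not covered, every number is plausible only finitely often. Then, for each $j$, almost all outputs $n$ satisfy $\mathrm{content}(T[j])\subseteq P_n$, whichever of the two rules produces them. This situation arises only in part (b), with $L$ isolated, and so almost all outputs are correct. This proves the second condition. Taking $P$ recursive gives the third.

*Step 3: The first condition gives a separating sequence.* A *forcing condition* is a tuple
$$p=((i_0,\rho_0),\ldots,(i_{m-1},\rho_{m-1}))\quad\text{with }\rho_n\in\mathrm{Seq}(L_{i_n}).$$
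Write $|p|=m$, and call $L^p_n=L_{i_n}$ the $n$-th *target* of $p$. An *extension* $q\succeq p$ keeps the numbers $i_n$, may lengthen the strings and may append further pairs. For an oracle machine $M$, write $M^p(\sigma)=n$ if $M$ halts on $\sigma$ with output $n$ when each query $(k,j)$ is answered by $\rho_k(j)$, all these values being defined.

There are only countably many arithmetical sets. So one can choose a chain $p_0\preceq p_1\preceq\ldots$ such that, for every arithmetical set $\mathcal Q$ of forcing conditions, some member of the chain either lies in $\mathcal Q$ or has no extension in $\mathcal Q$. Any forcing condition can be extended so as to use a given index $i$, to lengthen a given string, or to add a given element of a target to its string. Hence the strings of the chain define a presentation $P$ of $\mathcal L$ in which $P_n$ is the $n$-th target. By assumption, some $M^P$ learns $\mathcal L$ with respect to $P$, vacillatorily in part (a).

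The following consequence of the choice of the chain will be used three times: if no member of the chain is in the arithmetical set $\mathcal Q$, then all sufficiently late members have no extension in $\mathcal Q$.

**Claim A.** *There is a $p^*$ in the chain such that, for all $p\succeq p^*$, all $i$ and all $\sigma\in\mathrm{Seq}(L_i)$, there are $q\succeq p$, $\tau\in\mathrm{Seq}(L_i)$ and $n<|q|$ with $M^q(\sigma\tau)=n$ and $L^q_n=L_i$.*

Let $\mathcal Q$ consist of those $p$ for which some $i$ and $\sigma\in\mathrm{Seq}(L_i)$ admit no such $q,\tau,n$. No member of the chain is in $\mathcal Q$, since $M^P$ learns $L_i$ from a text beginning with $\sigma$. This proves Claim A.

Say that $(p,\sigma)$ *confines* a set $X$ if $\sigma\in\mathrm{Seq}(X)$ and there are no $q\succeq p$ and $\tau\in\mathrm{Seq}(X)$ for which $M^q(\sigma\tau)$ is a number $\ge|p|$.

**Claim B.** *Every relevant $L$ is confined by some $(p,\sigma)$ with $p\succeq p^*$.*

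In part (a), there are $\sigma\in\mathrm{Seq}(L)$ and $b$ such that $M^P$ outputs no number $\ge b$ on any $\sigma\tau$ with $\tau\in\mathrm{Seq}(L)$. Otherwise one could build a text for $L$ with infinitely many different outputs. Let $\mathcal Q$ consist of the $q$ which produce such an output. Any sufficiently late $p$ in the chain has $|p|\ge b$ and no extension in $\mathcal Q$, so $(p,\sigma)$ confines $L$.

In part (b), let $\sigma$ be a semantic locking sequence for $M^P$ on $L$. Let $\mathcal Q$ consist of the $q$ such that $M^q(\sigma\tau)=n<|q|$ and $L^q_n\ne L$ for some $\tau\in\mathrm{Seq}(L)$ and some $n$. Take $p\succeq p^*$ in the chain with no extension in $\mathcal Q$. Suppose that $M^q(\sigma\tau)=n\ge|p|$ for some $q\succeq p$ and $\tau\in\mathrm{Seq}(L)$. After extending $q$, one may assume $n<|q|$, and then $L^q_n=L$. As $L$ is not isolated, another member of $\mathcal L$ includes the content of the $n$-th string of $q$. Making that member the $n$-th target leaves the computation unchanged and gives an extension of $p$ in $\mathcal Q$. This contradiction proves Claim B.

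Now call a tuple $(p,i,\sigma,J)$ *admissible* if

- $p$ is a forcing condition, $p\succeq p^*$ and $\sigma\in\mathrm{Seq}(L_i)$;
- $J\subseteq\{n:|p^*|\le n<|p|\}$;
- $L^p_n\ne L_i$ for all $n<|p|$ outside $J$.

Associate a cell with such a tuple as follows. Let $\rho_n$ be the strings of $p$, and let $D=\bigcup_{n\in J}\mathrm{content}(\rho_n)$. Enumerate $\bigcup_{n\in J}\mathrm{content}(\rho'_n)$ into $U$ whenever strings $\rho'_0,\ldots,\rho'_{m-1}$ with $m\ge|p|$ are found such that

- $\rho'_n$ extends $\rho_n$ for all $n<|p|$, and lies in $\mathrm{Seq}(L^p_n)$ if moreover $n\notin J$;
- for each $n\ge|p|$, the content of $\rho'_n$ is included in some member of $\mathcal L$;
- with these strings as oracle, $M$ outputs a number $\ge|p|$ on $\sigma\tau$ for some $\tau\in\mathrm{Seq}(L_i)$.

By construction, $L_j$ lies in this cell iff replacing $i_n$ by $j$ for all $n\in J$ turns $p$ into a forcing condition $p'$ such that $(p',\sigma)$ confines $L_i$. Suppose this is so. Then $p'\succeq p^*$, so Claim A yields an extension of $p'$ producing an output $n$ whose target is $L_i$. Confinement gives $n<|p|$, and admissibility gives $n\in J$. Hence $L_j=L_i$. So the cell contains no member of $\mathcal L$ other than $L_i$.

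If $L_i$ is relevant and is not a target of $p^*$, take $(p,\sigma)$ from Claim B and $J=\{n<|p|:L^p_n=L_i\}$. This tuple is admissible, and $L_i$ lies in its cell.

Admissibility is a $\Sigma^0_2$ property, so it has the form $\exists u\,\forall v$ followed by a recursive predicate. For every tuple and every $u$, list the cell defined above, and make it empty by putting $\emptyset$ into $U$ if some $v$ refutes $u$. This is a separating sequence covering all relevant members except perhaps the finitely many targets of $p^*$.

Finally, let $L$ be a relevant target of $p^*$, and take $(p,\sigma)$ from Claim B. The sets confined by $(p,\sigma)$ form a cell: $D$ is the content of $\sigma$, and $U$ consists of the contents of those $\tau$ for which $M^q(\sigma\tau)\ge|p|$ for some $q\succeq p$. By Claim A, every member of $\mathcal L$ in this cell is a target of $p$, so there are only finitely many. Exclude each such $L'\ne L$ by adding an element of $L-L'$ to $D$, or a singleton from $L'-L$ to $U$. Adding the finitely many cells obtained in this way completes the required separating sequence. □

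In particular, an r.e. class without isolated members is behaviourally correctly learnable in all its presentations iff it is explanatorily learnable. The exception for isolated members is needed. The class in [19, Theorem 12] is not explanatorily learnable, but all its infinite members are isolated. It therefore satisfies the last condition of (b), by the learner which conjectures the finite set of data seen so far.
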